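# Invariant Neural Bandits in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Information gain bounds for neural contextual bandits give an average regret of order $T^{-1/2d}$, where $d$ is the dimension of the context. This rate is uninformative until the horizon is exponential in $d$. We determine what happens at shorter horizons, for the ReLU Neural Tangent Kernel made invariant under an arbitrary compact group. Up to logarithmic factors in the exponent, the horizon needed for average regret $\epsilon$ is exponential in one geometric quantity: the largest dimension of a subspace that enough group elements almost fix. The law holds in both the Frequentist and the Bayesian setting.

Without symmetry, the horizon in high dimension is $d^{\Theta(\epsilon^{-4})}$. Every transitive permutation group reduces it to $d^{O(\log(1/\epsilon))}e^{O(\epsilon^{-4/3})}$. For cyclic convolution this is tight when $d$ is a power of two, while for prime $d$ the exponent $4/3$ drops to $1$. We deduce an exponential separation between convolutional and fully-connected bandit algorithms.

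## 1 Introduction

In a contextual bandit, a learner repeatedly chooses among actions described by vectors and sees a noisy reward for its choice. Neural networks are used when these vectors are rich objects such as images, and the architecture is then chosen to respect a symmetry of the task.

Kassraie and Krause (2022) model the reward through the Neural Tangent Kernel (NTK) and obtain average regret $\tilde O(T^{-1/2d})$ for arbitrary contexts on $\mathbb S^{d-1}$. For a network invariant under cyclic shifts, their bound improves by a factor of about $\sqrt d$. They note that a smaller upper bound need not mean smaller regret. Moreover, $T^{-1/2d}$ exceeds $1/2$ until $T=4^d$, and the constant in front depends on $d$ in an unspecified way. This leaves open how much convolution helps in the high-dimensional regime for which it is designed.

We answer this question for every compact group $G$ of symmetries. Let $T_G(\epsilon)$ be the horizon from which average regret $\epsilon$ is achievable. We introduce the *almost-fixed dimension* $M_G(\epsilon)$ and prove

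$$c\,M_G(\epsilon)-C\log\tfrac1\epsilon\;\le\;\log T_G(\epsilon)\;\le\;C\,M_G(\epsilon)\log\tfrac d\epsilon+C\log d\,\log\tfrac1\epsilon ,$$

with constants independent of $G$, $d$ and $\epsilon$. We then evaluate this dimension for standard symmetries.

| Symmetry | Order of $M_G(\epsilon)$ |
|---|---|
| None | $\min\{d,\epsilon^{-4}\}$ |
| Any transitive permutation group | at most $\epsilon^{-4/3}$ |
| Cyclic shifts, $d$ a power of two, $\epsilon\ge d^{-3/4}$ | $\epsilon^{-4/3}$ |
| Cyclic shifts, $d$ prime, $\epsilon\ge d^{-2/3}$ | $\epsilon^{-1}$ |
| All permutations of items with $r$ features each | at most $r\log(1/\epsilon)$ |

**Related Work.** Closest to this paper are Kassraie and Krause (2022), Brown et al. (2024) and Dorn et al. (2026). They quantify the benefit of a finite group in kernel bandits through powers of $|G|$, on a fixed domain as $T$ grows. Bietti et al. (2021) and Tahmasebi and Jegelka (2023) give related results for regression. Mei et al. (2021) treat high-dimensional regression with uniformly distributed inputs, where cyclic shifts save a factor $d$ in samples. These gains reflect typical inputs, whose orbits are spread out. With arbitrary contexts in high dimension, the difficulty is instead set by rare, nearly symmetric inputs.

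Without symmetry, Chen et al. (2023) show that sup-norm learning with rough dot-product kernels is hard in high dimension. Weimar (2012) shows that permutation symmetry can restore tractability in tensor product spaces. Regret is known to be close to $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010; Ma and Scarlett, 2026). Those results lose powers of $\log T$, which are decisive in our regime.

Our proofs borrow from additive combinatorics. The sampling step is modelled on Alon and Roichman (1994) and Croot and Sisask (2010). For abelian groups, its conclusion is akin to Chang's lemma (Chang, 2002) and inverse Littlewood–Offord theorems (Tao and Vu, 2009). We also use the level-set argument of Halász (1977) and the Frobenius norm bound familiar from Gowers (2008).

**Contributions.**

- We characterize the learning horizon for every compact group and every fixed depth (Theorem 4.1). To our knowledge, this is the first such result that is uniform in the dimension.
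- We sharpen the characterization for group convolutions (Theorem 5.1). For the cyclic network of Kassraie and Krause, we show how the answer depends on the divisors of $d$ (Theorem 5.2).
- We separate convolutional from fully-connected algorithms. At accuracy $d^{-1/4}$, CNTK-UCB needs $e^{O(d^{1/3})}$ rounds on every invariant reward. On one such reward, every rotation-equivariant learner needs $e^{\Omega(d)}$ rounds (Proposition 5.4).

## 2 Problem Statement

Let $d\ge2$ and $\mathbb S=\mathbb S^{d-1}$. In round $t$ the learner is shown a nonempty compact set $\mathcal X_t\subseteq\mathbb S$ of contexts, one per action. This set may depend on the observed history. The learner picks $x_t\in\mathcal X_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Its regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(x)-f(x_t)\Big).$$

### 2.1 The Invariant Neural Tangent Kernel

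The normalized NTK of a ReLU network with $L\ge1$ hidden layers is $\kappa(\langle x,x'\rangle)$ (Jacot et al., 2018). Here $\kappa=\Theta_L/(L+1)$, where $\Sigma_0(\xi)=\Theta_0(\xi)=\xi$ and

$$\Sigma_l=\kappa_1\circ\Sigma_{l-1},\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\cdot(\kappa_0\circ\Sigma_{l-1}),$$

$$\kappa_0(\xi)=\tfrac12+\tfrac1\pi\arcsin\xi,\qquad \kappa_1(\xi)=\tfrac1\pi+\int_0^\xi\kappa_0 .$$

Throughout, $c$, $C$ and $\epsilon_0$ are positive constants that depend only on $L$ and may change from line to line. We always take $0<\epsilon\le1/e$ and write $\ell=\log(1/\epsilon)$.

**Lemma 2.1.** *We have $\kappa(\xi)=\sum_{j\ge0}a_j\xi^j$ with $a_j\ge0$ and $\sum_ja_j=1$. Moreover,*

$$\sum_{j\ge y}a_j\le Cy^{-1/2}\quad(y>0),\qquad a_j\ge cj^{-3/2}\quad(j\ge2\text{ even}).\tag{1}$$

Let $G$ be a closed subgroup of $O(d)$, and let $\mathbb E_g$ denote its Haar average. Averaging the network over $G$ gives the kernel

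$$k_G(x,x')=\mathbb E_g\,\kappa(\langle x,gx'\rangle).$$

For $L=1$ and the cyclic shifts, this is the convolutional NTK (CNTK) of Kassraie and Krause. A feature map for $k_G$ is

$$\phi(x)=\big(\sqrt{a_j}\,\Pi_jx^{\otimes j}\big)_{j\ge0},$$

where $\Pi_j=\mathbb E_g\,g^{\otimes j}$ is the orthogonal projection onto invariant tensors.

### 2.2 Assumptions

- *Frequentist setting.* The reward lies in the unit ball of the RKHS of $k_G$, that is, $f=\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$. The number of actions is unrestricted, so optimization over the whole sphere is included.
- *Bayesian setting.* The reward is drawn from $\mathrm{GP}(0,k_G)$, and there are two actions per round.

With a bounded number of actions, the Frequentist problem already has dimension-free regret (Abe and Long, 1999; Foster and Rakhlin, 2020). The Bayesian problem, as we will see, does not.

In each setting, the minimax regret is the infimum over learners of the worst-case value of $\mathbb ER_T$. The *learning horizon* $T_G(\epsilon)$ is the least $T_0\ge1$ such that the minimax regret is at most $\epsilon T$ for all $T\ge T_0$. **Every statement about $T_G$ holds in both settings.**

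## 3 Warm-up: From Regret to Approximation

We first reduce the problem to uniform approximation of the feature map. The ingredients of this section are standard. Define

$$D_G(\epsilon)=\min\{\dim E:\ E\text{ a linear subspace},\ \operatorname{dist}(\phi(x),E)\le\epsilon\ \text{ for all }x\in\mathbb S\}.$$

Truncating the degree shows that this is finite.

### 3.1 Information Gain

For $\lambda\ge1$, let $\gamma_T(\lambda)=\max\frac12\log\det(I+K_T/\lambda)$. The maximum is over Gram matrices $K_T$ of $k_G$ at $T$ points. Write $\gamma_T=\gamma_T(1)$.

**Proposition 3.1.** *Let $D=D_G(\epsilon)$. Then $2\gamma_T(\lambda)\le D\log(1+T)+\epsilon^2T/\lambda$. If $T\le D$, then $2\gamma_T\ge T\log(1+\epsilon^2)$.*

### 3.2 Regret Bounds

Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance after $t$ rounds, computed with kernel $k_G$ and noise variance $\lambda$. In the Frequentist setting we use CNTK-UCB in the form

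$$x_t\in\arg\max_{x\in\mathcal X_t}\ \mu_{t-1}(x)+3\sigma_{t-1}(x),\qquad\lambda=\sqrt T .$$

The growing regularizer follows Whitehouse et al. (2023). In the Bayesian setting we use Thompson sampling with $\lambda=1$.

**Proposition 3.2.**

*(a) If $T\ge((1+D_G(\epsilon))/\epsilon)^C$, these algorithms satisfy $\mathbb ER_T\le13\epsilon T$.*

*(b) If $D_G(4\epsilon)\ge64\epsilon^{-2}$, the minimax regret exceeds $\epsilon T$ for all $T\le D_G(4\epsilon)/2$.*

*Consequently,*

$$c\,\epsilon^2D_G(4\epsilon)\le T_G(\epsilon)\le\big((1+D_G(\epsilon/13))/\epsilon\big)^C.\tag{2}$$

Every upper bound on $T_G$ below is proved through (a). It is therefore attained by these two algorithms, which need only the kernel and the horizon.

## 4 Main Result: The Almost-Fixed Dimension Determines the Horizon

For a subspace $U\subseteq\mathbb R^d$ with orthogonal projector $P_U$, put

$$Q_U(g)=\tfrac12\|(g-I)P_U\|_F^2=\operatorname{tr}P_U(I-g),\qquad \rho(U)=\mathbb E_g\,e^{-Q_U(g)} .$$

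Thus $\rho(U)$ is a soft version of the fraction of $G$ that fixes $U$ pointwise. The *almost-fixed dimension* is

$$M_G(\epsilon)=\max\big\{\dim U:\ \rho(U)\ge\epsilon^2\sqrt{\dim U}\big\}.$$

It is at most $\min\{d,\lfloor\epsilon^{-4}\rfloor\}$, with equality for the trivial group.

**Theorem 4.1.** *For every $d\ge2$, every closed subgroup $G\le O(d)$ and every $\epsilon\le\epsilon_0$,*

$$c\,M_G(\epsilon)-C\ell\;\le\;\log T_G(\epsilon)\;\le\;C\,M_G(\epsilon)\log(d/\epsilon)+C\ell\log d .$$

Both ends are attained up to constants. The trivial group attains the upper end when $\epsilon$ is fixed and $d$ is large (Proposition 5.4). Cyclic shifts attain the lower end when $d$ is a power of two and $\epsilon=d^{-1/4}$ (Theorem 5.2).

**Proof Idea.** The degree-$j$ feature of $x$ survives averaging only if many group elements move $x$ by at most about $j^{-1/2}$. Averaging those elements gives a matrix $A$ that nearly fixes $x$. Any subspace that $A$ nearly fixes has large $\rho$. The definition of $M=M_G(\epsilon)$ therefore keeps the $(M+1)$-st eigenvalue of $A$ away from $1$, and $x$ lies close to an $M$-dimensional subspace.

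This subspace depends on $x$, and a net over all subspaces would be exponentially large in $d$. However, after taking a suitable power of $A$, a sample of $O(\log d)$ group elements is enough to find a good subspace. A sample from Haar measure, which does not depend on $x$, succeeds with probability $\epsilon^{O(\log d)}$. Hence one list of $d^{O(\ell)}$ subspaces serves all contexts. Appendix B gives the proof.

**Comparison with Prior Work.** For a fixed finite group and $\epsilon\to0$, we have $M_G=d$. The theorem then gives $T_G\le\epsilon^{-O(d)}$, consistent with the rate $T^{-1/2d}$ of Kassraie and Krause. Its new content is the range $M_G\ll d$. There the horizon is not determined by $|G|$, as the next section shows.

## 5 Applications to Convolutional Neural Networks

Suppose $G$ permutes the $d$ coordinates transitively. This covers cyclic shifts, two-dimensional periodic translations, and convolution over any finite group. Let $\operatorname{orb}(H)$ be the number of coordinate orbits of a subgroup $H$, and define

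$$F_G(\epsilon)=\max_{H\le G}\ \min\big\{\operatorname{orb}(H),\ ([G:H]\,\epsilon^2)^{-2}\big\}.$$

Since $\operatorname{orb}(H)\le[G:H]$, we have $1\le F_G(\epsilon)\le\epsilon^{-4/3}$.

**Theorem 5.1.** *For every transitive permutation group $G$ and every $\epsilon\le\epsilon_0$,*

$$\lfloor F_G(\epsilon)\rfloor\le M_G(\epsilon)\le C\big(F_G(\epsilon)+\epsilon^{-1}\big),\tag{3}$$

$$\log T_G(\epsilon)\le C\ell\log d+C\min\big\{\ell\,M_G(\epsilon),\ \epsilon^{-4/3}\big\}.\tag{4}$$

For cyclic shifts, both terms of (3) and the term $\ell\log d$ in (4) are necessary.

**Theorem 5.2.** *Let $G$ be the group of cyclic shifts and let $1/d\le\epsilon\le\epsilon_0$. Then*

$$M_G(\epsilon)\asymp\frac1\epsilon+\max_{n\mid d}\ \min\big\{n,\ (n\epsilon^2)^{-2}\big\},\qquad \log T_G(\epsilon)\ge c\big(\ell\log d+M_G(\epsilon)\big).$$

*In particular:*

- *If $d$ is a power of two and $\epsilon\ge d^{-3/4}$, then $\log T_G(\epsilon)\asymp\ell\log d+\epsilon^{-4/3}$.*
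- *If $d$ is prime and $\epsilon\ge d^{-2/3}$, then $c(\ell\log d+\epsilon^{-1})\le\log T_G(\epsilon)\le C(\ell\log d+\ell\epsilon^{-1})$.*

The three terms come from three kinds of hard context. Signals with few frequencies give $\ell\log d$, low-pass signals give $1/\epsilon$, and periodic signals give the maximum over divisors. At $\epsilon=d^{-2/3}$, the horizon is $\exp(\Theta(d^{8/9}))$ for powers of two and $\exp(\tilde\Theta(d^{2/3}))$ for primes.

**Corollary 5.3.** *For every transitive $G$ and all $T\ge2$, the algorithms of Section 3.2 satisfy*

$$\frac{\mathbb ER_T}{T}\le C\big(T^{-c/\log d}+(\log T)^{-3/4}\big),\qquad\text{and}\qquad\frac{\gamma_T}{T}\le C\big(T^{-c/\log d}+(\log T)^{-3/2}\big).$$

*For cyclic shifts with $d$ a power of two and $2\le T\le e^{cd}$, the minimax regret is at least $cT(\log T)^{-3/4}$ and $\gamma_T\ge cT(\log T)^{-3/2}$.*

The fully-connected information gain is at most $T/2$. At polynomial horizons, these shifts therefore reduce it by at most a polylogarithmic factor, far from the asymptotic factor of about $d$. Their effect on the learning horizon is nevertheless very large.

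**Convolutional versus fully-connected learners.** Take $\mathcal X_t=\mathbb S$. Call a learner *rotation-equivariant* if rotating the reward function rotates the law of its actions accordingly. Gradient descent on a fully-connected network with Gaussian initialization commutes with rotations (Ng, 2004; Li et al., 2021). With symmetric tie-breaking, the class therefore contains NTK-UCB and NN-UCB at every width.

**Proposition 5.4.** *Let $G$ be a permutation group, $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-4}$. There is an $f$ in the unit ball of the RKHS of $k_G$ on which every rotation-equivariant learner has $\mathbb ER_T>\epsilon T$ for all*

$$T\le(e\,d\,\epsilon^4)^{c\epsilon^{-4}}.$$

*Moreover, the trivial group has horizon $d^{\Theta(\epsilon^{-4})}$ whenever $d\ge\epsilon^{-8}$.*

At $\epsilon=d^{-1/4}$, this lower bound is $e^{cd}$, whereas (4) gives $e^{Cd^{1/3}}$.

**Permutation-invariant networks.** Larger groups make the horizon quasi-polynomial in $1/\epsilon$ as well.

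**Corollary 5.5.** *Let $d=Nr$, and let $G$ consist of all permutations of $N$ blocks of $r$ coordinates. For $\epsilon\le\epsilon_0$,*

$$M_G(\epsilon)\le r(2\ell+4),\qquad T_G(\epsilon)\le(d/\epsilon)^{Cr\log(1/\epsilon)}.$$

## 6 Conclusion

For invariant neural bandits with arbitrary contexts, the almost-fixed dimension takes the place of the ambient dimension. This yields guarantees at horizons far below $e^d$, a provable advantage for convolution, and a dependence on the divisors of the signal length.

The upper bounds concern infinite-width kernels, and their constants are not optimized. The Bayesian lower bound uses contexts that depend on the history. For prime $d$, a factor $\log(1/\epsilon)$ remains between the upper and lower bounds on the exponent.

## A Details of the Warm-up

### A.1 Proof of Lemma 2.1

The series of $\kappa_0$ and $\kappa_1$ have nonnegative coefficients, and both functions equal $1$ at $\xi=1$. The same therefore holds for $\kappa$.

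Since $\kappa_1'\le1$, we have $\kappa_1(\xi)\ge\xi$. Induction gives $\Theta_l(\xi)\ge(l+1)\xi\,\kappa_0(\xi)^l$ on $[0,1]$. Hence

$$1-\kappa(\xi)\le1-\xi+\tfrac L\pi\arccos\xi\le C\sqrt{1-\xi}.$$

For $y\ge1$, it follows that $(1-e^{-1})\sum_{j\ge y}a_j\le1-\kappa(1-1/y)\le Cy^{-1/2}$. For $y<1$ the tail bound is trivial.

Coefficient by coefficient, $\Theta_l\ge\Theta_{l-1}/2$ and $\Theta_1\ge\xi\arcsin(\xi)/\pi$. The coefficient of $\xi^{2n+1}$ in $\arcsin\xi$ is $4^{-n}\binom{2n}n/(2n+1)\asymp(n+1)^{-3/2}$. This proves the lower bound. ∎

### A.2 Proof of Proposition 3.1

Following Vakili et al. (2021), split $\phi$ into its projection on an optimal subspace $E$ and a residual. Then $K_T=K'+K''$, with both parts positive semidefinite, $\operatorname{rank}K'\le D$, $\|K'\|\le T$ and $\operatorname{tr}K''\le\epsilon^2T$. The upper bound follows from

$$\log\det(I+K_T/\lambda)\le\log\det(I+K'/\lambda)+\operatorname{tr}K''/\lambda .$$

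For the lower bound, note that every subspace of dimension below $D$ has distance greater than $\epsilon$ from some $\phi(x)$. Choose $u_1,\dots,u_D\in\mathbb S$ to maximize the Gram determinant of their features. The maximum exists by compactness, and a greedy choice shows that it is positive. Replacing one point cannot increase it, so

$$\operatorname{dist}\big(\phi(u_i),\ \operatorname{span}\{\phi(u_k):k\ne i\}\big)>\epsilon\quad\text{for all }i.\tag{5}$$

If we query $u_1,\dots,u_T$ in order, each has posterior variance above $\epsilon^2$. Now apply the identity

$$\log\det(I+K_T/\lambda)=\sum_{t\le T}\log\big(1+\sigma_{t-1}^2(x_t)/\lambda\big).\qquad∎$$

For $\lambda\ge1$, the same identity gives

$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le4\lambda\gamma_T(\lambda).\tag{6}$$

### A.3 Proof of Proposition 3.2

**Part (a).** For large enough $C$, the hypothesis implies $D_G(\epsilon)\log(1+T)\le\epsilon^2\sqrt T$ and $\epsilon T\ge2$. Proposition 3.1 then gives $\lambda\gamma_T(\lambda)\le\epsilon^2T$ for both $\lambda=1$ and $\lambda=\sqrt T$.

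In the Frequentist setting we use the self-normalized bound (Abbasi-Yadkori, 2013; Whitehouse et al., 2023). With probability at least $1-\delta$, for all $t$ and $x$,

$$|f(x)-\mu_t(x)|\le\Big(1+\lambda^{-1/2}\sqrt{\log\det(I+K_t/\lambda)+2\log(1/\delta)}\Big)\sigma_t(x).$$

Take $\delta=1/T$ and $\lambda=\sqrt T$. For $t\le T$ the log-determinant is at most $T/\lambda=\sqrt T$, so the bracket is at most $3$. On this event, round $t$ has regret at most $6\sigma_{t-1}(x_t)$. Since $|f|\le1$, Cauchy–Schwarz and (6) give $\mathbb ER_T\le12\epsilon T+2\le13\epsilon T$.

In the Bayesian setting we follow Russo and Van Roy (2014). Condition on the history and on $\mathcal X_t$. The optimal action $x^*$ and the sampled action $x_t$ have the same law $(p_x)$. The conditional regret is therefore

$$\sum_{x\in\mathcal X_t}\mathbb E\big[\mathbf 1\{x^*=x\}(f(x)-\mu_{t-1}(x))\big]\le\sum_{x\in\mathcal X_t}\sqrt{p_x}\,\sigma_{t-1}(x)\le\sqrt{2\,\mathbb E\sigma_{t-1}^2(x_t)} .$$

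By (6), $\mathbb ER_T\le\sqrt{8T\gamma_T}\le3\epsilon T$.

**Part (b).** Let $N=D_G(4\epsilon)$ and $T\le N/2$. Take $u_1,\dots,u_N$ satisfying (5) at level $4\epsilon$.

In the Frequentist setting, (5) provides functions $f_i$ in the unit ball with $f_i(u_k)=4\epsilon\,\mathbf 1\{i=k\}$. Offer all $N$ points in every round. Under $f=0$, some $u_i$ is never played with probability at least $1/2$. This event has the same probability under $f_i$, so $\mathbb ER_T\ge2\epsilon T$ under $f_i$.

In the Bayesian setting, offer the two unplayed points whose posterior means are closest, and let $\Delta_t$ be the gap between those means. At least $N/2+1$ points are unplayed, so

$$\tfrac N2\,\Delta_t\le2\max_i|\mu_{t-1}(u_i)|.$$

Each posterior mean has second moment at most $1$. Hence $\mathbb E\Delta_t\le4/\sqrt N\le\epsilon/2$.

By (5), the reward of an unplayed point has conditional standard deviation above $4\epsilon$, even given the exact rewards of all other points. So the posterior difference between the two offered rewards is Gaussian with mean $\pm\Delta_t$ and standard deviation above $4\epsilon$. Either action has conditional regret at least $4\epsilon/\sqrt{2\pi}-\Delta_t$. The expectation of this quantity exceeds $\epsilon$.

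Finally, (2) follows from (a), (b) and $T_G\ge1$. ∎

## B Details of the Main Result

Write $M=M_G(\epsilon)$ and $J=\lceil\epsilon^{-4}\rceil$. For $z\in\mathbb R^d$, put

$$Q_z(g)=\tfrac12|gz-z|^2=\langle z,(I-g)z\rangle,\qquad\rho(z)=\mathbb E_ge^{-Q_z(g)} .$$

For a probability density $\nu$ with respect to Haar measure, let $A_\nu=\mathbb E_g[\nu(g)g]$. Call $\nu$ *admissible* if $\nu(g)=\nu(g^{-1})$ and $\nu\le\epsilon^{-2}$. In that case $A_\nu$ is symmetric, with spectrum in $[-1,1]$.

Call $z$ *$(n,b)$-structured* if there is an admissible $\nu$ such that $A_\nu$ has at most $n$ eigenvalues above $1/2$ and $\langle z,(I-A_\nu)z\rangle\le b$.

The proof of Theorem 4.1 uses four lemmas.

**Lemma B.1 (Spectral gap).** *If $\rho(z)\ge\epsilon^2\sqrt{M+1}$, then $z$ is $(M,\ M+1+4\ell)$-structured.*

**Lemma B.2 (Sampling).** *For $n\ge0$ and $b\ge1$, there is a family $\mathcal U(n,b)$ of at most $d^{C\ell}$ subspaces of dimension at most $n$ with the following property. Every $(n,b)$-structured $z$ with $|z|^2\le J$ satisfies $\operatorname{dist}^2(z,U)\le25b$ for some $U\in\mathcal U(n,b)$.*

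**Lemma B.3 (Counting).** *Let thresholds $p_0,\dots,p_J\ge\epsilon^2$ satisfy $\sum_{j\le J}a_jp_j\le C\epsilon^2$. For each $j\le J$, suppose we have a list of at most $d^{C\ell}$ pairs of subspaces $U\subseteq V$, with $\dim U\le n_j$ and $\dim V\le v\le d$. Suppose that every $z$ with $|z|^2=j$ and $\rho(z)\ge p_j$ satisfies, for some pair in the list,*

$$\operatorname{dist}^2(z,U)\le b,\qquad\operatorname{dist}^2(z,V)\le C\ell .$$

*Then, for some $C'$ depending only on $C$ and $L$,*

$$\log\big(1+D_G(C'\epsilon)\big)\le C'\ell\log d+\max_{j\le J}\log\binom{j+n_j}{j}+2b\log(1+v).$$

**Lemma B.4 (Lower bound).** *If $M\ge16\ell$, then $D_G(c\epsilon)\ge c\,\epsilon^4e^{M/8}$.*

### B.1 Proof of Theorem 4.1

Passing to a subspace of $U$ can only increase $\rho(U)$. For $a\ge1$, this gives

$$M_G(\epsilon)\ge\lfloor a^{-4}M_G(\epsilon/a)\rfloor .\tag{7}$$

Thus changing $\epsilon$ by a constant factor changes $1+M_G(\epsilon)$ by at most a constant factor.

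For the upper bound, set

$$p_j=\epsilon^2\quad(j\le M),\qquad p_j=\epsilon^2\sqrt{M+1}\quad(j>M).\tag{8}$$

By (1), $\sum_ja_jp_j\le C\epsilon^2$. Let $U$ range over $\mathcal U(M,M+1+4\ell)$ together with the zero subspace, and let $V=\mathbb R^d$.

The hypothesis of Lemma B.3 holds with $n_j=M$, $v=d$ and $b=25(M+1+4\ell)$. For $j\le M$ the zero subspace works, and for $j>M$ we use Lemmas B.1 and B.2. Since $\binom{j+M}j\le(J+1)^M$,

$$\log(1+D_G(C\epsilon))\le CM\log(d/\epsilon)+C\ell\log d .$$

Rescale $\epsilon$ and apply (2) and (7) to obtain the upper bound.

The lower bound follows in the same way from Lemma B.4, applied at a constant multiple of $\epsilon$. If the hypothesis of that lemma fails, then $M\le C\ell$, and the bound follows from $T_G\ge1$. ∎

### B.2 Proof of Lemma B.1

Consider the tilted density

$$\nu(g)=e^{-Q_z(g)}/\rho(z).\tag{9}$$

It is admissible whenever $\rho(z)\ge\epsilon^2$. Put $A=A_\nu$ and $\tau=\langle z,(I-A)z\rangle=\mathbb E_\nu Q_z\ge0$. For every subspace $U$, Jensen's inequality gives

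$$\rho(U)=\rho(z)\,\mathbb E_\nu e^{Q_z-Q_U}\ge\rho(z)\exp\big(\tau-\operatorname{tr}P_U(I-A)\big).\tag{10}$$

Taking $U=\{0\}$ yields

$$\tau\le\log(1/\rho(z))\le2\ell .\tag{11}$$

If $M=d$, this proves the lemma.

Otherwise, let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $A$ and put $\delta=1-\alpha_{M+1}$. Let $U$ be spanned by the first $M+1$ eigenvectors. By the definition of $M$, we have $\rho(U)<\epsilon^2\sqrt{M+1}\le\rho(z)$. So (10) forces

$$\tau<\operatorname{tr}P_U(I-A)\le(M+1)\delta .$$

In particular $\delta>0$. Let $q$ be the least odd integer with $q\ge1/\delta$.

The convolution power $\nu^{*q}$ is admissible, and its matrix is $A^q$. For $i>M$, either $\alpha_i^q<0$ or $\alpha_i^q\le e^{-q\delta}<1/2$. Finally, $1-\alpha^q\le q(1-\alpha)$ on $[-1,1]$, so

$$\langle z,(I-A^q)z\rangle\le q\tau\le\tau/\delta+2\tau\le M+1+4\ell .\qquad∎$$

### B.3 Proof of Lemma B.2

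Let $s=\lceil512\log(4d)\rceil$. Given $g_1,\dots,g_s\in G$, put

$$\hat A=\frac1{2s}\sum_{i\le s}(g_i+g_i^\top),$$

and let $\hat U$ be the span of the eigenvectors of $\hat A$ with eigenvalue above $3/4$. Say that the tuple *captures* $z$ if $\dim\hat U\le n$ and $\operatorname{dist}(z,\hat U)\le4\sqrt b$.

Fix a structured $z$ with its density $\nu$, and first draw the $g_i$ independently from $\nu$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent centered symmetric $d\times d$ matrices with $\|X_i\|\le2$ satisfy

$$\Pr\Big(\lambda_{\max}\Big(\sum_{i\le s}X_i\Big)\ge y\Big)\le d\,e^{-y^2/(32s)} .$$

Take $y=s/4$. With probability at least $3/4$ we have $\hat A\preceq A_\nu+I/4$, and hence $\dim\hat U\le n$.

By Markov's inequality, $\langle z,(I-\hat A)z\rangle\le4b$ with probability at least $3/4$. Since $I-\hat A\succeq\frac14(I-P_{\hat U})$, this implies $\operatorname{dist}^2(z,\hat U)\le16b$. The tuple therefore captures $z$ with probability at least $1/2$.

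The law of this tuple has density at most $\epsilon^{-2s}$ with respect to Haar measure on $G^s$. So a *Haar-random* tuple captures $z$ with probability at least $\eta=\epsilon^{2s}/2\ge d^{-C\ell}$.

Take a maximal $1$-separated subset of the structured vectors with $|z|^2\le J$. It has at most $(3\sqrt J)^d$ points. Draw

$$\lfloor\eta^{-1}d\log(3\sqrt J)\rfloor+1\le d^{C\ell}$$

independent Haar tuples. By a union bound, with positive probability every point of the subset is captured by one of them. Fix such an outcome and keep the subspaces $\hat U$ of dimension at most $n$. Every structured $z$ with $|z|^2\le J$ is within $4\sqrt b+1\le5\sqrt b$ of one of them. ∎

### B.4 Proof of Lemma B.3

Fix $x\in\mathbb S$ and $j\le J$, and let $z=\sqrt j\,x$.

*Case $\rho(z)<p_j$.* The kernel $K(z,z')=\mathbb E_ge^{-|z-gz'|^2/2}$ is positive semidefinite, being the Gaussian kernel averaged over $G$ in both arguments. Cauchy–Schwarz gives $K(z,-z)\le K(z,z)=\rho(z)$. For $|\xi|\le1$ we have $\xi^j\le e^{-j(1-\xi)}+e^{-j(1+\xi)}$. Therefore

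$$\|\Pi_jx^{\otimes j}\|^2=\mathbb E_g\langle x,gx\rangle^j\le K(z,z)+K(z,-z)\le2p_j .$$

*Case $\rho(z)\ge p_j$.* For each pair $U\subseteq V$ in the list, fix an orthonormal basis of $\mathbb R^d$ adapted to it. Use the pair given by the hypothesis. In the corresponding orthonormal monomial basis of symmetric tensors, the squared coordinates of $x^{\otimes j}$ are the multinomial probabilities of $j$ draws from $(x_1^2,\dots,x_d^2)$.

The number $Y$ of draws outside $U$ is binomial with mean $\operatorname{dist}^2(z,U)\le b$. Since $\mathbb Ee^Y\le e^{2b}$, we get $\Pr(Y>2b+2\ell)\le\epsilon^2$. The same argument applies to $V$.

So $x^{\otimes j}$ is within squared distance $2\epsilon^2$ of the span of the monomials with at most $2b+2\ell$ factors outside $U$ and at most $(2C+2)\ell$ factors outside $V$. The number of these monomials is at most

$$\binom{j+n_j}{j}(1+v)^{2b+2\ell}(1+d)^{(2C+2)\ell}.$$

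*Assembling the degrees.* Let $E_j$ be the sum of these spans over all pairs in the list. In both cases, $\operatorname{dist}^2(\Pi_jx^{\otimes j},\Pi_jE_j)\le2p_j$. For $E=\bigoplus_{j\le J}\Pi_jE_j$, it follows from (1) that

$$\operatorname{dist}^2(\phi(x),E)\le2\sum_{j\le J}a_jp_j+\sum_{j>J}a_j\le(C'\epsilon)^2 .$$

Summing the dimensions over the pairs and the $J+1$ degrees proves the claim. ∎

### B.5 Proof of Lemma B.4

Let $U$ attain the maximum defining $M$. Let $x,x'$ be independent and uniform on the unit sphere of $U$. Let $\psi$ be the part of $\phi$ in the even degrees $j\in[M/4,M/2]$. Since $M\ge16$, (1) shows that these degrees have total weight at least $cM^{-1/2}$.

For such $j$, Jensen's inequality gives

$$\mathbb E_x\langle x,gx\rangle^j\ge(1-Q_U(g)/M)^j\ge e^{-Q_U(g)}-e^{-M/2}.$$

The last step uses $1-y\ge e^{-2y}$ on $[0,1/2]$ when $Q_U(g)\le M/2$, and the evenness of $j$ otherwise. As $e^{-M/2}\le\epsilon^8\le\rho(U)/2$, we obtain, for a constant $c_1>0$,

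$$\mathbb E\|\psi(x)\|^2\ge cM^{-1/2}\rho(U)\ge2c_1\epsilon^2 .$$

Let $\Sigma=\mathbb E\,\psi(x)\psi(x)^\top$. The spherical cap bound gives $\Pr(|\langle x,w\rangle|\ge1/2)\le2e^{-M/8}$ whenever $|w|\le1$. Hence

$$\|\Sigma\|_F^2=\mathbb E\langle\psi(x),\psi(x')\rangle^2\le\mathbb E_{x,x',g}|\langle x,gx'\rangle|^{M/2}\le3e^{-M/8}.$$

Suppose a subspace of dimension $D$ approximates every $\phi(x)$ within $\sqrt{c_1}\,\epsilon$. Its projection $E$ onto the chosen degrees approximates every $\psi(x)$ at least as well. Therefore

$$c_1\epsilon^2\le\operatorname{tr}(P_E\Sigma)\le\sqrt D\,\|\Sigma\|_F ,$$

which gives $D\ge c_1^2\epsilon^4e^{M/8}/3$. ∎

## C Details of the Applications

### C.1 Proof of Theorem 5.1

Let $\nu\le1/p$ be a density on $G$. By transitivity, the entries of $A_\nu$ lie in $[0,1/(pd)]$, and they sum to $d$. Hence

$$\|A_\nu\|_F^2\le1/p .\tag{12}$$

Apply this to the density (9) and use (11). We obtain

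$$\rho(z)\ge p\ge\epsilon^2\quad\Longrightarrow\quad z\text{ is }(4/p,\,2\ell)\text{-structured}.\tag{13}$$

**The bound $\ell M$ in (4).** Use the thresholds (8), the subspaces $U$ and the value $b$ from Section B.1. Now let $V=U+V'$, where $V'$ ranges over $\mathcal U(4\epsilon^{-2},2\ell)$. By (13), Lemma B.3 applies with $v=\min\{d,5\epsilon^{-4}\}$. Since $b\log(1+v)\le CM\ell+C\ell\log d$, it gives

$$\log(1+D_G(C\epsilon))\le C\ell\log d+CM\ell .$$

Conclude by (2) and (7).

**The bound $\epsilon^{-4/3}$ in (4).** Put $m_0=\epsilon^{-4/3}$ and

$$p_j=\epsilon^2+m_0^{-1}\min\{j/m_0,\ (j/m_0)^{1/4}\}.$$

Apply (1) to each block $2^im_0\le j<2^{i+1}m_0$, for $i\in\mathbb Z$. This gives

$$\sum_ja_jp_j\le\epsilon^2+Cm_0^{-3/2}\sum_{i\in\mathbb Z}\min\{2^{i/2},2^{-i/4}\}\le C\epsilon^2 .$$

Let $U=V$ range over $\mathcal U(4/p_j,2\ell)$. By (13), Lemma B.3 applies with $n_j=\lfloor4/p_j\rfloor$, $b=50\ell$ and $v=d$.

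For $j\ge1$, write $y=j/m_0$. Use $\binom{j+n}j\le(e(1+n/j))^j$ and the same inequality with $j$ and $n$ exchanged:

$$\log\binom{j+n_j}j\le\begin{cases}m_0\,y\log\big(e(1+4y^{-2})\big),&y\le1,\\[2pt]4m_0\,y^{-1/4}\log\big(e(1+y^{5/4})\big),&y\ge1.\end{cases}$$

Both expressions are at most $Cm_0$. So $\log(1+D_G(C\epsilon))\le C\ell\log d+C\epsilon^{-4/3}$, and (2) completes the proof of (4).

**The lower bound in (3).** The vectors fixed by a subgroup $H$ form a space of dimension $\operatorname{orb}(H)$. Each of its subspaces $U$ has $\rho(U)\ge1/[G:H]$. This is at least $\epsilon^2\sqrt{\dim U}$ when $\dim U\le([G:H]\epsilon^2)^{-2}$.

**The upper bound in (3).** Let $U$ have dimension $M$ and satisfy $\rho(U)\ge p:=\epsilon^2\sqrt M$. Put $B_r=\{g:Q_U(g)\le r\}$, and write $|\cdot|$ for normalized counting measure on $G$. Each $B_r$ is symmetric and contains the identity. The function $\sqrt{Q_U}$ is subadditive, so the $k$-fold product set satisfies $B_r^k\subseteq B_{k^2r}$.

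Let $\nu$ be uniform on $B_{M/2}$. By (12),

$$M/2\le\operatorname{tr}(P_UA_\nu)\le\sqrt{M/|B_{M/2}|},\qquad\text{so}\qquad|B_{M/2}|\le4/M .$$

On the other hand, $p\le\sum_{r\ge1}e^{1-r}|B_r|$ and $\sum_{r\ge1}r^2e^{1-r}<6$. So some integer $r\ge1$ has $|B_r|\ge pr^2/6$. If $r>M/2$, then $\epsilon^2M^{5/2}\le24$, and hence $M\le C/\epsilon$.

Otherwise put $B=B_r$ and $k=\lfloor\sqrt{M/(2r)}\rfloor\ge1$, so that $B^k\subseteq B_{M/2}$. Let $H$ be the subgroup generated by $B$.

- Suppose $B^k=H$. Averaging $\operatorname{tr}(P_Uh)\ge M/2$ over $h\in H$ gives $\operatorname{orb}(H)\ge M/2$. Also $1/[G:H]\ge p/6$, so $([G:H]\epsilon^2)^{-2}\ge M/36$. Thus $M\le36F_G(\epsilon)$.
- Suppose $B^k\ne H$. For each $0\le i\le k$ there is an element $h_i$ of word length exactly $i$ in the generators $B$. The sets $h_{3i}B$ with $3i+1\le k$ are disjoint subsets of $B^k$, and there are at least $k/3$ of them. Hence $4/M\ge k|B|/3\ge cp\sqrt M=c\epsilon^2M$, and $M\le C/\epsilon$. ∎

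### C.2 Proof of Theorem 5.2

For $1\le\omega<d/2$, let $V_\omega$ be the plane spanned by the cosine and sine of frequency $\omega$. These planes are orthogonal. The shift by $l$ rotates $V_\omega$ through the angle $2\pi\omega l/d$.

**Periodic signals.** There is one subgroup of index $n$ for each $n\mid d$, and it has $n$ orbits. So $F_G(\epsilon)$ is the stated maximum over divisors.

**Low-pass signals.** Let $n=\lfloor1/(5\epsilon)\rfloor<d/2$ and $U=V_1\oplus\dots\oplus V_n$. The shift by $l$ has $Q_U\le n^3(2\pi l/d)^2$. This is at most $1$ for a fraction at least $1/(2\pi n^{3/2})$ of all shifts. Hence

$$\rho(U)\ge\frac1{2\pi e\,n^{3/2}}\ge\epsilon^2\sqrt{2n}.$$

So $M\ge2n$. Together with (3), this proves the formula for $M$.

**Signals with few frequencies.** Let $m=\lfloor\ell/2\rfloor$. For a set $S$ of $m$ frequencies, define a symmetric tensor $\theta_S$ by

$$\langle\theta_S,x^{\otimes2m}\rangle=\prod_{\omega\in S}|P_{V_\omega}x|^2 .$$

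This tensor is invariant. In Fourier coordinates, the polynomial is a sum of $2^m$ monomials, each of squared tensor norm $2^m/(2m)!$. Thus $\|\theta_S\|^2=4^m/(2m)!$, and distinct sets give orthogonal tensors.

Choose $x_S\in\mathbb S$ with $|P_{V_\omega}x_S|^2=1/m$ for each $\omega\in S$. The projection of $\phi(x_S)$ onto the span of all these tensors is parallel to $\theta_S$. By (1), for $\epsilon\le\epsilon_0$ its squared length is

$$a_{2m}\frac{(2m)!}{(2m)^{2m}}\ge a_{2m}e^{-2m}\ge32\epsilon^2 .$$

Suppose a subspace is within $4\epsilon$ of each of these orthogonal vectors. Its projector retains at least half of the squared length of each, so its dimension is at least half their number. Since $m\le\log d$ and $d\ge1/\epsilon_0$,

$$D_G(4\epsilon)\ge\frac12\binom{\lfloor(d-1)/2\rfloor}m\ge d^{c\ell}.$$

By (2) and Theorem 4.1, $\log T_G(\epsilon)\ge c(\ell\log d+M)-C\ell$. The last term is absorbed because $d\ge1/\epsilon_0$.

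**The two special cases.** If $d$ is a power of two and $\epsilon^{-4/3}\le d$, some divisor of $d$ lies in $(\epsilon^{-4/3}/2,\ \epsilon^{-4/3}]$. Hence $M\asymp\epsilon^{-4/3}$. If $d$ is prime and $\epsilon\ge d^{-2/3}$, then $(d\epsilon^2)^{-2}\le1/\epsilon$, so $M\asymp1/\epsilon$. The upper bounds follow from (4). ∎

### C.3 Proof of Corollary 5.3

For the upper bounds, take $\epsilon=\max\{T^{-c/\log d},\ C(\log T)^{-3/4}\}$, with $c$ small and $C$ large. If $\epsilon>\epsilon_0$, the claims are trivial. Otherwise, the bound on $D_G$ in Section C.1 shows that the hypothesis of Proposition 3.2(a) holds. That proposition and its proof give $\mathbb ER_T\le13\epsilon T$ and $\gamma_T\le\epsilon^2T$.

For the lower bounds, take $\epsilon=c_1(\log T)^{-3/4}$ with $c_1$ small. Then $\epsilon\ge d^{-3/4}$ for $T\le e^{cd}$. Lemma B.4 and Theorem 5.2 give

$$D_G(4\epsilon)\ge\exp(c\epsilon^{-4/3})\ge\max\{2T,\ 64\epsilon^{-2}\}.$$

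Apply Propositions 3.1 and 3.2(b). ∎

### C.4 Proof of Proposition 5.4

Let $m$ be the largest even integer with $m\le c_1\epsilon^{-4}$, and let $w$ be the sum of $a_j$ over even $j\ge m$. By (1), we can choose $c_1\le1/e$ so that $\sqrt w>2\epsilon$. For $u\in\mathbb S$, define

$$f_u(x)=w^{-1/2}\sum_{j\ge m,\ j\text{ even}}a_j\langle x,u\rangle^j .$$

This function is in the unit ball of the RKHS of $k_G$ whenever $G$ fixes $u$. Also $f_u(u)=\sqrt w$ and $0\le f_u(x)\le\sqrt w\,\langle x,u\rangle^m$.

Fix any learner, and put $Y_u=\frac1T\sum_t\langle x_t,u\rangle^m\in[0,1]$. Let $\mathbb P^u$ and $\mathbb P^0$ be the laws of the history under $f_u$ and under the zero reward. For uniform $u$,

$$\mathbb E_u\mathbb E^0Y_u=\prod_{0\le i<m/2}\frac{2i+1}{d+2i}\le h:=(m/d)^{m/2}.$$

Moreover,

$$\mathrm{KL}(\mathbb P^0\|\mathbb P^u)=\tfrac12\,\mathbb E^0\sum_tf_u(x_t)^2\le\tfrac T2\,\mathbb E^0Y_u .$$

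For $T\le1/(4h)$, Pinsker's and Jensen's inequalities give $\mathbb E_u\mathbb E^uY_u\le h+\sqrt{Th/4}\le1/2$. The regret averaged over $u$ is then at least $T\sqrt w/2>\epsilon T$. For small $\epsilon_0$, we have $1/(4h)\ge(ed\epsilon^4)^{c\epsilon^{-4}}$.

A rotation-equivariant learner has the same expected regret for every $u$. Choosing $u=d^{-1/2}(1,\dots,1)$ proves the first claim.

For the trivial group, every $f_u$ is in the unit ball, so the averaged bound applies to all learners. When $d\ge\epsilon^{-8}$, the Frequentist horizon is therefore at least $d^{c\epsilon^{-4}}$. This argument remains valid when $\epsilon$ is multiplied by a constant, so (2) transfers the bound to the Bayesian setting. Theorem 4.1 gives the matching upper bound. ∎

### C.5 Proof of Corollary 5.5

Let $\dim U=m\ge1$. Split $P_U$ into $r\times r$ blocks $P_{ik}$, and put $u_{ik}=\operatorname{tr}(P_{ik})/r\in[-1,1]$. Since $\mathbb E_gg$ is a projector of rank $r$,

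$$\frac1N\sum_{i,k}u_{ik}\le1,\qquad\sum_{i,k}u_{ik}^2\le\frac{\|P_U\|_F^2}r=\frac mr\le N .$$

Carlen, Lieb and Loss (2006) prove that, for a nonnegative $N\times N$ matrix $W$ and a uniform permutation $g$,

$$\mathbb E_g\prod_iW_{i,g(i)}\le\prod_i\Big(\frac1N\sum_kW_{ik}^2\Big)^{1/2}.$$

Take $W_{ik}=e^{u_{ik}}$, and use $e^{2u}\le1+2u+5u^2$ on $[-1,1]$. This gives $\mathbb E_ge^{\operatorname{tr}(P_Ug)/r}\le e^{7/2}$. Since $Q_U\ge0$,

$$\rho(U)\le\mathbb E_ge^{-Q_U(g)/r}\le e^{7/2-m/r}.$$

Thus $\rho(U)\ge\epsilon^2\sqrt m$ forces $m\le r(2\ell+4)$. Theorem 4.1 gives the bound on $T_G$. ∎
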